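\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,booktabs,tabularx,enumitem}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\tol}{\mathrm{tol}}
\newcommand{\SF}{\mathrm{SF}}
\newcommand{\geff}{\gamma_n^{\mathrm{eff}}}

\begin{document}

\title{A Short Proof of Ultimate Boundedness for Variable-Step Time-Delay Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the stability theorem of Kim and Cho for Variable-step Time Delay Control (VTDC). The theorem provides a uniform ultimate bound on the sliding variable when the dynamics and uncertainty are Lipschitz along the trajectory, the coefficient of the Time Delay Error (TDE) stays away from zero, the timestep adapts slowly enough, and the TDE is eventually within tolerance. We show that the controller subtracts exactly the mean mismatch of the preceding interval. One integration therefore replaces the truncated expansions of the original analysis, and bounded higher derivatives are no longer needed. One induction bounds the timesteps, and the triangle inequality yields the original radius for the original range of parameters. Without the tolerance hypothesis, the same argument gives a second, explicit radius, and it shows that this hypothesis holds automatically for sufficiently slow adaptation.
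\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{digital} attitude controller acts on a spacecraft through commands that remain frozen between updates. Long holds save onboard resources, but they let the disturbance drift away from the value that the command was meant to cancel. Event-triggered and self-triggered control manage this tradeoff by choosing the update instants online \cite{heemels}. The former monitors a triggering condition, while the latter usually relies on a model-based prediction, which is demanding for nonlinear plants \cite{anta}.

Kim and Cho \cite{kimcho} recently proposed Variable-step Time Delay Control (VTDC), which needs neither. It pairs Time Delay Control \cite{youcef} and a discrete reaching law \cite{gao} with a stepsize controller from numerical integration \cite{soderlind}, driven by the Time Delay Error (TDE). Their main result \cite[Theorem~2]{kimcho} is that the sliding variable is uniformly ultimately bounded (UUB) once the TDE is regulated. The proof, which is the only one known to us, passes through three truncated expansions, an order analysis of their remainders, the explicit solution of a logarithmic recurrence, and a quadratic Lyapunov estimate. Regulation of the TDE is justified separately by treating its coefficient as locally constant.

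For linear plants with a fixed sampling period, however, a more direct viewpoint is available. Su, Drakunov, and \"Ozg\"uner \cite{su} recovered the disturbance integrated over the previous period from past samples and obtained a boundary layer of quadratic width. The present study carries their idea over to the nonlinear, variable-step loop. Our other two tools are also classical. The timestep recurrence is that of \cite{soderlind} and \cite[Appendix~A]{kimcho}, which we read as a geometric mean and never solve. The final estimate is the elementary contraction familiar from discrete-time input-to-state stability \cite{jiang}. No cited result is used in the proofs.

Under the zero-order hold, Lipschitz, and persistence assumptions of \cite{kimcho}, restated below, this paper contributes the following:
\begin{itemize}[label=$-$]
\item (Exact Error Dynamics) The sampled sliding dynamics are derived as an identity, with no expansion and no assumption on higher derivatives.
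\item (Short Stability Proof) The theorem of \cite{kimcho} follows from two brief lemmas, with the same radius and the same condition on the adaptation parameter.
\item (Explicit Guarantees) The proof also gives a radius that does not presuppose TDE regulation, and a threshold on the adaptation parameter beyond which regulation is guaranteed.
\end{itemize}

\section{Variable-step Time Delay Control Framework}\label{sec:framework}
This section recalls the closed loop of \cite{kimcho} and contains the entire proof of the theorem.

\subsection{Controller Design}
The error state $\bs x\in\mathbb R^{2N}$ and sliding variable $\bs s\in\mathbb R^N$ obey
\begin{equation}
\dot{\bs x}=\bs f(\bs x,t)+\bs g[\bs u(t)+\bs d(t)],\qquad \bs s=\bs C\bs x,
\label{eq:plant}
\end{equation}
with nominal dynamics $\bs f$, input $\bs u$, and lumped uncertainty $\bs d$. The matrices $\bs C$ and $\bs g$ are constant, and $\bs G\triangleq\bs{Cg}$ is invertible. In \cite{kimcho}, $\bs G$ is the inverse inertia matrix. Vector norms are Euclidean and matrix norms are induced. We abbreviate $\bs f(\bs x(t),t)$ to $\bs f(t)$.

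For sampling instants $t_0<t_1<\cdots$ and a signal $\bs z$, write $\bs z_n=\bs z(t_n)$ and, for $n\ge1$,
\begin{equation*}
\Delta\bs z_n=\bs z_n-\bs z_{n-1},\quad h_n=t_n-t_{n-1},\quad r_n=\frac{h_{n+1}}{h_n}.
\end{equation*}
With a reaching parameter $|\gamma|<1$, the control law is
\begin{align}
\bs u_n&=-\bs G^{-1}\bs C\bs f_n+\bs u^d_n, && n\ge0,\label{eq:u}\\
\bs u^d_n&=\bs u^d_{n-1}+\bs G^{-1}\frac{(\gamma-1)\bs s_n-\Delta\bs s_n}{h_n}, && n\ge1.\label{eq:ud}
\end{align}
The initial values $\bs x_0$, $\bs u_0^d$, and $h_1>0$ are arbitrary.

\subsection{Error Dynamics}
\begin{assumption}[\textit{Zero-Order Hold}]\label{as:zoh}
For every $n\ge0$, $\bs u(t)=\bs u_n$ on $[t_n,t_{n+1})$.
\end{assumption}

\begin{assumption}[\textit{Lipschitz Continuity}]\label{as:lip}
On every interval $[t_{n-1},t_n]$, the signals $\bs f(t)$ and $\bs d(t)$ are Lipschitz with constants $L_f$ and $L_d$ that do not depend on $n$.
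\end{assumption}

\begin{definition}[\textit{System TDE}]
The System TDE and its coefficient are
\begin{equation}
\bs\sigma_n\triangleq\frac{h_n}{2}\big(\bs G\Delta\bs d_n-\bs C\Delta\bs f_n\big),\qquad
\psi_n\triangleq\frac{\|\bs\sigma_n\|}{h_n^2}.
\end{equation}
\end{definition}
By Assumption~\ref{as:lip} and the triangle inequality,
\begin{equation}
\psi_n\le\Psi\triangleq\tfrac12\big(\|\bs G\|L_d+\|\bs C\|L_f\big).
\label{eq:Psi}
\end{equation}

The quotient $\Delta\bs s_n/h_n$ in \eqref{eq:ud} was introduced as an approximation of $\dot{\bs s}$ at one instant. It is also the exact mean of $\dot{\bs s}$ over the interval, and this reading leaves no remainder to expand.

\begin{lemma}[\textit{Exact Reaching Dynamics}]\label{lem:exact}
Under Assumptions~\ref{as:zoh} and~\ref{as:lip}, for any sampling instants and all $n\ge1$,
\begin{equation}
\bs s_{n+1}=\geff\bs s_n+\bs p_n,\qquad \geff\triangleq1+r_n(\gamma-1),
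\label{eq:rec}
\end{equation}
where
\begin{equation}
\|\bs p_n\|\le\Psi h_{n+1}(h_n+h_{n+1}).
\label{eq:p}
\end{equation}
\end{lemma}

\begin{proof}
Define the mean mismatch
\begin{equation}
\bs m_n\triangleq\frac1{h_n}\int_{t_{n-1}}^{t_n}\big[\bs C(\bs f(t)-\bs f_{n-1})+\bs G\bs d(t)\big]\,dt .
\label{eq:m}
\end{equation}
Integrating \eqref{eq:plant} under the held input \eqref{eq:u} gives
\begin{equation}
\Delta\bs s_n/h_n=\bs G\bs u^d_{n-1}+\bs m_n .
\label{eq:mean}
\end{equation}
Hence $\bs u^d_{n-1}$ cancels in \eqref{eq:ud}, leaving
\begin{equation*}
\bs G\bs u^d_n=(\gamma-1)\bs s_n/h_n-\bs m_n .
\end{equation*}
Inserting this into \eqref{eq:mean} at index $n+1$ gives \eqref{eq:rec} with $\bs p_n=h_{n+1}(\bs m_{n+1}-\bs m_n)$.

For $j\in\{n-1,n\}$, the integrand in \eqref{eq:m} differs from $\bs G\bs d_j$ by at most $\|\bs C\|L_f(t-t_{n-1})+\|\bs G\|L_d|t-t_j|$, whose mean is $\Psi h_n$. Thus $\bs m_n$ and $\bs m_{n+1}$ lie within $\Psi h_n$ and $\Psi h_{n+1}$, respectively, of the same vector $\bs G\bs d_n$. This proves \eqref{eq:p}.
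\end{proof}

\subsection{Step Variation Algorithm}
\begin{assumption}[\textit{Persistent TDE Variation}]\label{as:pers}
There is a constant $\psi_{\min}>0$ with $\psi_n\ge\psi_{\min}$ for all $n\ge1$.
\end{assumption}

As in \cite{kimcho}, Assumptions~\ref{as:lip} and~\ref{as:pers} are hypotheses on the closed-loop trajectory, and their constants are fixed before the scheduler is tuned. Given $\tol>0$, $\SF\in(0,1)$, and $k>1$, the scheduler is
\begin{equation}
h_{n+1}=\SF\Big(\frac{\tol}{\|\bs\sigma_n\|}\Big)^{\frac1{2k}}h_n .
\label{eq:rule}
\end{equation}
A larger $k$ means slower adaptation. The associated constants are
\begin{equation}
\begin{gathered}
h_{\min}\triangleq\SF^k\sqrt{\frac{\tol}{\Psi}},\qquad
h_{\max}\triangleq\SF^k\sqrt{\frac{\tol}{\psi_{\min}}},\\
r_{\max}\triangleq\Big(\frac{h_{\max}}{h_{\min}}\Big)^{\frac1k}
=\Big(\frac{\Psi}{\psi_{\min}}\Big)^{\frac1{2k}},\quad
r_{\min}\triangleq\frac1{r_{\max}}.
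\end{gathered}
\label{eq:const}
\end{equation}
Choose $\theta\ge1$ with $h_{\min}/\theta\le h_1\le\theta h_{\max}$. Put $\lambda=1-1/k$ and $\theta_n=\theta^{\lambda^{n-1}}$, so that $1\le\theta_n\le\theta$ and $\theta_n\to1$.

\begin{lemma}[\textit{Timestep Envelope}]\label{lem:env}
Under Assumptions~\ref{as:lip} and~\ref{as:pers}, the rule \eqref{eq:rule} gives, for all $n\ge1$,
\begin{equation}
\frac{h_{\min}}{\theta_n}\le h_n\le\theta_nh_{\max},\qquad
\frac{r_{\min}}{\theta_n}\le r_n\le\theta_nr_{\max}.
\label{eq:env}
\end{equation}
In particular, $h_n\ge h_{\min}/\theta$, so there is no Zeno behavior.
\end{lemma}

\begin{proof}
Let $H_n=\SF^k\sqrt{\tol/\psi_n}\in[h_{\min},h_{\max}]$. Then \eqref{eq:rule} is the geometric mean $h_{n+1}=h_n^\lambda H_n^{1-\lambda}$. Since $\theta_n^\lambda=\theta_{n+1}$, the bounds on $h_n$ follow by induction. Those on $r_n=(H_n/h_n)^{1/k}$ follow because $\theta_n^{1/k}\le\theta_n$.
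\end{proof}

\subsection{Convergence of Sliding Variable}
The radius in \cite{kimcho} is expressed through
\begin{equation*}
\bar\gamma\triangleq\max\big\{|1+r_{\min}(\gamma-1)|,\ |1+r_{\max}(\gamma-1)|\big\}
\end{equation*}
and the residual $\bs\eta_n\triangleq\bs p_n-r_n\bs\sigma_n$, which by \eqref{eq:rec} is exactly the residual of \cite[Eq.~(41)]{kimcho}. It applies when, from some index $n_*$ on,
\begin{equation}
\|\bs\sigma_n\|\le\tol,\qquad \|\bs\eta_n\|\le\kappa h_n^2 .
\label{eq:regime}
\end{equation}
The first inequality holds in the \emph{TDE-regulated regime} assumed in \cite{kimcho}, where $\|\bs\sigma_n\|\to\SF^{2k}\tol<\tol$. The second only names a constant $\kappa$. One always exists, even for all $n\ge1$, since $r_n\le\theta r_{\max}$ and, by \eqref{eq:Psi} and \eqref{eq:p},
\begin{equation}
\|\bs\eta_n\|\le\Psi r_n(r_n+2)h_n^2 .
\label{eq:kappa}
\end{equation}
The theorem holds for every valid $\kappa$, however small.

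\begin{theorem}[\textit{Uniform Ultimate Boundedness}]\label{thm:main}
Consider the closed loop \eqref{eq:plant}--\eqref{eq:ud}, \eqref{eq:rule} under Assumptions~\ref{as:zoh}--\ref{as:pers}, with $|\gamma|<1$ and $k>1$. Then $\bar\gamma<1$ if and only if
\begin{equation}
k>\frac{\ln(\Psi/\psi_{\min})}{2\ln\big(2/(1-\gamma)\big)},
\label{eq:k}
\end{equation}
and this threshold is finite. For every such $k$, the sliding variable is UUB with
\begin{equation}
\limsup_{n\to\infty}\|\bs s_n\|\le\frac{2\Psi h_{\max}^2}{1-\bar\gamma}.
\label{eq:explicit}
\end{equation}
If \eqref{eq:regime} holds for $n\ge n_*$, then also
\begin{equation}
\limsup_{n\to\infty}\|\bs s_n\|\le\frac{r_{\max}\tol+\kappa h_{\max}^2}{1-\bar\gamma}.
\label{eq:main}
\end{equation}
Uniformity means the following. A bound on $\sup_{n\ge1}\|\bs s_n\|$, and an index after which $\|\bs s_n\|$ exceeds the stated radius by at most a given $\varepsilon>0$, can be chosen to depend on the trajectory only through $\theta$, an upper bound on $\|\bs s_1\|$, and, for \eqref{eq:main}, $\kappa$ and $n_*$.
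\end{theorem}

The choice \eqref{eq:k} and the bound \eqref{eq:main} are \cite[Theorem~2]{kimcho}. The bound \eqref{eq:explicit} is additional.

\begin{proof}
We have $|1+r(\gamma-1)|<1$ exactly when $0<r<2/(1-\gamma)$. Hence $\bar\gamma<1$ is equivalent to $r_{\max}<2/(1-\gamma)$. Because $2/(1-\gamma)>1$, this is \eqref{eq:k}, with a finite right-hand side.

By Lemma~\ref{lem:env}, the distance from $r_n$ to $[r_{\min},r_{\max}]$ tends to zero, so $\limsup|\geff|\le\bar\gamma$. The same lemma, combined with \eqref{eq:p} or with \eqref{eq:regime}, gives respectively
\begin{equation*}
\|\bs p_n\|\le\theta_n^2P,\qquad
P=2\Psi h_{\max}^2\ \text{ or }\ r_{\max}\tol+\kappa h_{\max}^2,
\end{equation*}
the latter for $n\ge n_*$. Fix $R>P/(1-\bar\gamma)$ and pick $q\in(\bar\gamma,1)$ with $P<(1-q)R$. From some index $n_0$ on, \eqref{eq:rec} yields
\begin{equation}
\|\bs s_{n+1}\|\le q\|\bs s_n\|+(1-q)R .
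\label{eq:contract}
\end{equation}
Subtracting $R$ and iterating, we obtain
\begin{equation}
\|\bs s_n\|\le R+q^{\,n-n_0}\|\bs s_{n_0}\|,\qquad n\ge n_0 .
\label{eq:decay}
\end{equation}
Letting $n\to\infty$ and then $R\downarrow P/(1-\bar\gamma)$ proves both bounds.

For given $P$, $R$, and $q$, the index $n_0$ depends only on $\theta$ and, in the second case, on $n_*$. By \eqref{eq:p} and \eqref{eq:env}, $|\geff|$ and $\|\bs p_n\|$ are bounded for all $n$ in terms of $\theta$. Thus \eqref{eq:rec} bounds $\|\bs s_1\|,\dots,\|\bs s_{n_0}\|$ in terms of $\theta$, $n_0$, and $\|\bs s_1\|$, and \eqref{eq:decay} gives the uniformity.
\end{proof}

\section{Practical Implications}
Nothing in this section is needed for Theorem~\ref{thm:main}. Assumptions~\ref{as:zoh}--\ref{as:pers} remain in force in both corollaries.

\subsection{Regulation of the System TDE}
The tolerance hypothesis can be enforced by the choice of $k$ alone.

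\begin{corollary}[\textit{Guaranteed Regulation}]\label{cor:reg}
If $k>1$ satisfies
\begin{equation}
k>\frac{\ln(\Psi/\psi_{\min})}{2\ln(1/\SF)},
\label{eq:kreg}
\end{equation}
then, for each fixed $\kappa>\Psi r_{\max}(r_{\max}+2)$, \eqref{eq:regime} holds from an index that depends on the trajectory only through $\theta$.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:env} gives
\begin{equation*}
\|\bs\sigma_n\|\le\Psi\theta_n^2h_{\max}^2=\theta_n^2\,\SF^{2k}(\Psi/\psi_{\min})\,\tol,
\end{equation*}
and \eqref{eq:kreg} says that $\SF^{2k}\Psi/\psi_{\min}<1$. The bound on $\bs\eta_n$ follows from \eqref{eq:kappa} and $r_n\le\theta_nr_{\max}$.
\end{proof}

For arbitrary $k$, the nominal TDE level of \cite[Theorem~1]{kimcho} is attained under a precise form of the slow-variation condition used there.

\begin{corollary}[\textit{Asymptotic TDE Level}]
For any $k>1$, $\|\bs\sigma_n\|\to\SF^{2k}\tol$ if and only if $\psi_{n+1}/\psi_n\to1$.
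\end{corollary}

\begin{proof}
Let $y_n=\ln\big(\|\bs\sigma_n\|/(\SF^{2k}\tol)\big)$. By \eqref{eq:rule}, $2\ln r_n=-y_n/k$, so $y_{n+1}=\lambda y_n+\ln(\psi_{n+1}/\psi_n)$. If $y_n\to0$, the last term tends to zero. Conversely, if that term tends to zero, then for every $R>0$ we eventually have $|y_{n+1}|\le\lambda|y_n|+(1-\lambda)R$. As in \eqref{eq:contract}--\eqref{eq:decay}, $\limsup|y_n|\le R$.
\end{proof}

\subsection{Scheduling with a Surrogate}
Since $\bs\sigma_n$ involves the unknown $\bs d$, the implementation in \cite{kimcho} replaces $\|\bs\sigma_n\|$ in \eqref{eq:rule} by a computable signal $E_n$. Suppose that $ah_n^2\le E_n\le bh_n^2$ for constants $0<a\le b$. Lemma~\ref{lem:exact} does not depend on the scheduler, and Lemma~\ref{lem:env} uses only such two-sided bounds. Hence \eqref{eq:explicit} remains valid, with its factor $\Psi$ unchanged, once $(a,b)$ replaces $(\psi_{\min},\Psi)$ in \eqref{eq:const} and \eqref{eq:k}. We do not claim that the particular surrogate of \cite{kimcho} always satisfies these bounds.

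\section{Analytical Demonstration}
\subsection{Ramp Disturbance}
A scalar example shows that the factor $2$ in \eqref{eq:explicit} cannot be lowered. Take $\gamma\in[0,1)$, $d(t)=2t$, and
\begin{equation*}
\bs x=\begin{bmatrix}e\\ \dot e\end{bmatrix},\quad
\bs f=\begin{bmatrix}\dot e\\ -\dot e\end{bmatrix},\quad
\bs g=\begin{bmatrix}0\\ 1\end{bmatrix},\quad
\bs C=\begin{bmatrix}1&1\end{bmatrix}.
\end{equation*}
Then $\bs C\bs f=0$, $G=1$, and $\psi_n=\psi_{\min}=1$. Let $h=h_{\max}$, $e(0)=2h^2/(1-\gamma)$, and $\dot e(0)=0$. Substitution into \eqref{eq:ud} and \eqref{eq:rule} shows that
\begin{equation*}
t_n=nh,\qquad u_n^d=-(2n+1)h,\qquad s_n=\frac{2h^2}{1-\gamma}
\end{equation*}
is a closed-loop solution, because $\dot s=2t-(2n+1)h$ has zero mean on $[t_n,t_{n+1}]$.

From $\ddot e+\dot e=\dot s$ and $|\dot s|\le h$, we get $|\dot e|\le h$ and $|\ddot e|\le2h$. We may therefore take $L_d=2$ and $L_f=2\sqrt2\,h$, so that $\Psi=1+2h$. As $\tol\to0$ with $k$ and $\SF$ fixed, $\Psi\to1$ and $\bar\gamma\to\gamma$. The ratio of the two sides of \eqref{eq:explicit} thus tends to one.

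\subsection{Comparison with the Original Proof}
Table~\ref{tab:compare} matches the stages of the two arguments. The main saving comes from Lemma~\ref{lem:exact}. It holds for arbitrary steps, so no remainder has to be carried along until the scheduler has been analyzed. In addition, the factor $\theta_n$ in Lemma~\ref{lem:env} covers the transient. It supplies the uniformity in Theorem~\ref{thm:main}, and the proof needs the step ratio only to approach $[r_{\min},r_{\max}]$, not to enter it.

\begin{table}[t]
\caption{Stages of the Two Proofs}
\label{tab:compare}
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabularx}{\linewidth}{@{}lXX@{}}
\toprule
Stage & Kim and Cho \cite{kimcho} & This paper\\
\midrule
Regularity & Lipschitz signals and bounded higher derivatives & Lipschitz signals\\
Error dynamics & Three truncated expansions and an order analysis (Lemma~2, Remarks~2 and~3) & One exact integral (Lemma~\ref{lem:exact})\\
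Timesteps & Recurrence solved and summed (Corollaries~2 and~3, two appendices) & One induction (Lemma~\ref{lem:env})\\
Convergence & Lyapunov difference, Cauchy--Schwarz, root of a quadratic & Triangle inequality\\
\bottomrule
\end{tabularx}
\end{table}

\section{Conclusion}
This paper reproved the ultimate boundedness theorem of Kim and Cho from two facts: the controller subtracts the mean mismatch of the last interval, and the scheduler takes a geometric mean. The original radius and parameter range were recovered without higher derivatives, and the tolerance hypothesis was shown to hold automatically for large $k$. As in the original theorem, the Lipschitz and persistence conditions are assumed along the trajectory and must be checked for a given spacecraft model.

\end{document}
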